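# THE GRAVES THEOREM AND NEWTON SEQUENCES: CONVERGENCE FROM DISTANT STARTING POINTS

Claude

*Autonomous unpublished manuscript*

A Newton step for $m$ equations $f(z)=y$ in $n$ unknowns may go to any point of an affine plane of dimension $n-m$. We ask whether this freedom can replace damping. We consider smooth maps that satisfy the condition of the Graves theorem on all of $\mathbb R^n$, together with $f(z)-\nabla f(z)z=o(\|z\|)$ at infinity. If some power of two $q$ satisfies $m\le q\le n-m$, then for an open dense set of such maps every starting point is joined to every solution by a quadratically convergent sequence of full Newton steps. If $n<2m$, then for a nonempty open set of such maps there are starting points from which no Newton sequence converges. The threshold is therefore exactly $n=2m$ when $m$ is a power of two.

**Keywords:** Newton's method, Graves theorem, underdetermined equations, global convergence, Borsuk–Ulam theorem.

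**AMS subject classification:** 65H10, 49J53, 55M20.

## 1 The Graves theorem

We first recall the theorem of Graves [9] in its global, finite-dimensional form. Norms are Euclidean, and $B_r(x)$ is a closed ball. Let $A:\mathbb R^n\to\mathbb R^m$ be linear and onto, and let $M$ be the norm of its pseudoinverse. If $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and

$$\delta:=\sup_z\|\nabla f(z)-A\|<M^{-1},\tag{1}$$

then $f(z)=y$ is solvable for every $y$. Graves finds a solution by an iteration that uses the fixed operator $A$ and converges linearly from any starting point.

Dontchev [6] replaced this iteration by the Newton method

$$f(z_i)+\nabla f(z_i)(z_{i+1}-z_i)=y.\tag{2}$$

For $n>m$, equation (2) does not determine $z_{i+1}$, and he studied the set $N(z_0,y)$ of all sequences satisfying it. Near a solution with surjective Jacobian this set contains a superlinearly convergent sequence. If $\nabla f$ is Lipschitz, it is also Aubin continuous in $(z_0,y)$. This point of view was developed for generalized equations in [7, 1].

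These results are local, whereas the theorem of Graves is not. Does $N(z_0,y)$ contain a convergent sequence for *every* $z_0$? For $n=m$ it need not, since the Newton method can have an attracting cycle under (1). Adding variables on which $f$ does not depend gives counterexamples for every $n$. The question is thus what happens for a typical $f$.

Let $\mathcal G$ be the class of $C^\infty$ maps that satisfy (1) for some $A$ and also satisfy

$$\|f(z)-\nabla f(z)z\|=o(\|z\|)\quad\text{as }\|z\|\to\infty.\tag{3}$$

Let $\mathcal G_y$ consist of those $f\in\mathcal G$ for which $N(z_0,y)$ contains a convergent sequence for every $z_0\in\mathbb R^n$. We use the Whitney topologies, in which a basic neighborhood bounds finitely many derivatives of a perturbation by a positive continuous function. Throughout,

$$k=n-m,\qquad q=\min\{2^j:\ j\ge0,\ 2^j\ge m\}.$$

**Theorem 1.1** *Let $y\in\mathbb R^m$.*

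*(a) The set $\mathcal G_y$ is open in $\mathcal G$ in the Whitney $C^1$ topology. If $f\in\mathcal G_y$, then for every $z_0$ and every solution $z^*$, some sequence in $N(z_0,y)$ converges Q-quadratically to $z^*$.*

*(b) If $k\ge q$, then $\mathcal G_y$ is dense in $\mathcal G$ in the Whitney $C^\infty$ topology. Moreover, given $f\in\mathcal G$, for almost every sufficiently small polynomial map $P$ of degree at most $8$, the map $f+e^{-\|z\|^2}P$ belongs to $\mathcal G_{y'}$ for all $y'$ in an open set of full measure.*

*(c) If $k<m$, then $\mathcal G\setminus\mathcal G_y$ contains a nonempty subset that is open in $\mathcal G$ in the Whitney $C^1$ topology.*

For $m=1,2,4,8,\dots$, membership in $\mathcal G_y$ is therefore generic if and only if $n\ge2m$. For every $m\ge2$ it is generic when $n\ge3m-2$. The range $m\le k<q$ is left open.

**Remark 1.1** Given (1), condition (3) holds if $\nabla f(z)\to A$ at infinity, if $f$ is positively homogeneous outside a ball, or if $f$ is semialgebraic. In the last case, use curve selection as in [2]. Along a semialgebraic curve with $\|z(t)\|=t\to\infty$, the vectors $z'(t)$ and $z(t)/t$ have a common limit, and so do $\nabla f(z(t))z'(t)$ and $f(z(t))/t$.

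**Remark 1.2** For $n\ge2m$, a dimension count suggests that the plane (2) simply meets the solution set. This does not explain (b). If one component of $f$ is strictly convex, no Newton step from a nonsolution lands on a solution. An example of such a component is $x_1+\varepsilon\sqrt{1+\|z\|^2}$, where $x_1$ is the first coordinate of $z$, and its strict convexity survives perturbations that are small in the Whitney $C^2$ topology.

The closest earlier work known to us is that of Polyak and Tremba [15]. Suppose that $\nabla f$ is $L$-Lipschitz and its least singular value is at least $\mu>0$ everywhere. They prove convergence of the full-step, least-norm method when $L\|f(z_0)-y\|<2\mu^2$, and global convergence of a damped method. The Kantorovich-type theorems in [4] also require a smallness condition. Other global results modify the step [13], follow a continuous path [17], or assume convexity and monotonicity [14]. Theorem 1.1 keeps the full step and places no restriction on the initial residual, on the size of $\nabla^2f$, or on how close $M\delta$ is to $1$.

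The proof rests on the fact that two planes of dimension $k\ge m$ in $\mathbb R^{m+k}$ normally intersect, so that two Newton sequences can be merged. We show that, for $k\ge q$, such mergers destroy the mod 2 cohomology of any region from which no sequence converges. The Lefschetz theorem then puts a solution inside that region. The main difficulty comes from planes that meet only at infinity.

## 2 The Newton method as a control system

Write $z=(x,u)\in\mathbb R^m\times\mathbb R^k$. In this section we do not assume (1) or (3). We assume only that $f$ is smooth and that $\nabla_xf(z)$ is invertible for every $z$. The possible Newton steps from $z$ form the *Newton plane* of $z$. Its points are

$$S_v(z)=(a(z)+T(z)v,\ v),\qquad v\in\mathbb R^k,$$

where

$$T(z)=-\nabla_xf(z)^{-1}\nabla_uf(z),\qquad a(z)=x+\nabla_xf(z)^{-1}(y-f(z))-T(z)u.$$

We regard $v$ as a control. The choice $v=0$ gives the *frozen iteration* $\nu(x)=a(x,0)$, which is the ordinary Newton method for the square system $f(x,0)=y$. The fixed points of $\nu$ are the roots of this system, and each attracts its neighbors Q-quadratically.

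For one equation, the idea of the proof is already visible without any genericity assumption.

**Proposition 2.1** *Let $m=1$ and let $f(x^*,0)=y$ for some $x^*$. If the Newton planes of the points reachable from $z_0$ are not all parallel, then $N(z_0,y)$ contains a convergent sequence.*

**Proof.** If one of these hyperplanes contains a solution, we step to it and stay there. Otherwise $f-y$ has constant sign on their union, which is connected. After changing signs we may assume that $f>y$ there and that $\nabla_xf>0$. The frozen iterates starting from $a(z_0)$ then decrease and stay above $x^*$, so they converge. □

For systems we need two nondegeneracy conditions. Suppose that $k\ge q$, regard $\mathbb R^q$ as a coordinate subspace of $\mathbb R^k$, and let $\tau(x)$ be the restriction of $T(x,0)$ to $\mathbb R^q$. For a smooth map $\varphi$ on $\mathbb R^m$ and $(c,r,w)\in\mathbb R^m\times\mathbb R\times S^{m-1}$, put

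$$\varphi[c,r,w]=\frac12\int_{-1}^1\nabla\varphi(c+trw)w\,dt .$$

This divided difference is smooth, even in $r$ and odd in $w$. It satisfies $2r\varphi[c,r,w]=\varphi(c+rw)-\varphi(c-rw)$. The conditions are as follows.

**(T1)** Whenever $\nu^3(x)\ne\nu^2(x)$, the map $(v,v')\mapsto a(S_{v'}S_v(x,0))$ from $\mathbb R^{2k}$ to $\mathbb R^m$ has surjective derivative at $(0,0)$.

**(T2)** Zero is a regular value of the map $\Theta(c,r,w,v)=\tau[c,r,w]v$ on $\mathbb R^m\times\mathbb R\times S^{m-1}\times S^{q-1}$.

Condition (T1) is a controllability condition along frozen orbits. Condition (T2) says that Newton planes acquire a common direction only transversally. We call the frozen iteration *dissipative* if some ball is entered by each of its orbits. This allows attracting cycles and any other bounded behavior.

**Theorem 2.1** *Let $k\ge q$, let $f\in C^\infty$, and let $\nabla_xf$ be invertible everywhere. Suppose that the frozen iteration is dissipative and that (T1) and (T2) hold. Then from every starting point there is a Newton sequence that uses only finitely many nonzero controls and converges Q-quadratically to a solution.*

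The proof is given in Section 4. Here we show that the two conditions are typical. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most $8$.

**Lemma 2.1** *Let $k\ge q$, fix $y$, and let $f$ and $\chi:\mathbb R^n\to(0,\infty)$ be smooth. Among those $P\in\mathcal P$ for which $\nabla_x(f+\chi P)$ is invertible everywhere, almost every $P$ is such that $f+\chi P$ satisfies (T1) and (T2).*

**Proof.** All quantities below refer to $f_P=f+\chi P$. Differentiating the identity $f_P(z)+\nabla f_P(z)((a(z),0)-z)=y$ gives

$$\nabla a(z)=-\nabla_xf_P(z)^{-1}\,\nabla^2f_P(z)\big((a(z),0)-z,\ \cdot\,\big).\tag{4}$$

Let $\mathcal U$ be the open set of pairs $(P,x_0)$ for which $x_i=\nu^i(x_0)$ is defined for $i\le3$ and $x_3\neq x_2$. Then also $x_2\ne x_1$. For $i=1,2$ put

$$E_i=\nabla_xa(x_i,0),\qquad F_i=E_iT(x_{i-1},0)+\nabla_ua(x_i,0).$$

The derivative in (T1) is the matrix $[E_2F_1,\ F_2]$.

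Polynomials of degree $8$ interpolate arbitrary 2-jets at three distinct points. We may therefore vary $P$ so that the 1-jets of $f_P$ at $(x_0,0),(x_1,0),(x_2,0)$ stay fixed, while the second derivatives at the last two points change arbitrarily. Such variations preserve $x_1,x_2,x_3$ and the matrices $T(x_{i-1},0)$. Since $x_{i+1}\ne x_i$, formula (4) shows that they change $\nabla a(x_1,0)$ and $\nabla a(x_2,0)$ arbitrarily and independently. Thus $(E_1,F_1,E_2,F_2)$ is a submersion on $\mathcal U$.

If (T1) fails at $x_0$, some unit row vector $\lambda$ satisfies one of the systems

$$\lambda F_2=0,\ \ \lambda E_2=0;\qquad\qquad \lambda F_2=0,\ \ \lambda E_2F_1=0,\ \ \lambda E_2\ne0.$$

These define submanifolds of $\mathcal U\times S^{m-1}$ of codimensions $k+m$ and $2k$. Both codimensions exceed $2m-1$, so both submanifolds have dimension less than $\dim\mathcal P$. Their projections to $\mathcal P$ are null sets.

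For (T2), consider $\Theta$ as a function of $(P,c,r,w,v)$. It is defined on the open set where $\nabla_xf_P(\cdot,0)$ is invertible along the segment joining $c\pm rw$. At a given point, add to $P$ the polynomial

$$\langle x-c+rw,\,w\rangle\,\langle u,v\rangle\,e,\qquad e\in\mathbb R^m.$$

This leaves $f_P(\cdot,0)$ unchanged. It changes $\Theta$ by

$$-\chi(c+rw,0)\,\nabla_xf_P(c+rw,0)^{-1}e,$$

also when $r=0$. Hence $\Theta$ is a submersion jointly in its arguments, and the parametric transversality theorem gives (T2) for almost every $P$. □

## 3 Double points over a hemisphere

We use Čech cohomology with coefficients in $\mathbb Z_2$. On compact metric pairs it is homotopy invariant and continuous, and relative homeomorphisms induce isomorphisms [18, Chapter 6].

For a space $X$, let $X^{(2)}$ be the space of unordered pairs $\{x,x'\}$, with $X$ embedded as the diagonal. The first lemma belongs to the classical theory of symmetric squares, see [12]. We include a proof.

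**Lemma 3.1** *For compact polyhedra $X$ there is a natural operation $\sigma:H^j(X)\to H^j(X^{(2)},X)$ with the following property. If $(\sigma\xi)^2=0$, then $\xi=0$ when $j\ge1$, and $\xi$ is constant when $j=0$.*

**Proof.** Let $G$ be the standard model of $K(\mathbb Z_2,j)$ as a topological abelian group in which $g+g=0$. Represent $\xi$ by a map $\phi:X\to G$. Define $\sigma\xi$ to be the class represented by

$$\Phi:(X^{(2)},X)\to(G,0),\qquad \Phi\{x,x'\}=\phi(x)+\phi(x').$$

Homotopies of $\phi$ give homotopies of pairs, so $\sigma$ is well defined and natural. The case $j=0$ is immediate.

Let $j\ge1$ and $\xi\ne0$. By Thom's theorem [19], every mod 2 homology class is the image of the fundamental class of a closed manifold. By naturality, we may therefore assume that $X$ is a closed connected $j$-manifold and that $\xi$ is its top class.

Choose open coordinate discs $U_1,U_2$ with disjoint closures. For $i=1,2$, represent $\xi$ by a map $\phi_i$ that vanishes outside $U_i$. The corresponding map $\Phi_i$ vanishes on the closed set $C_i$ consisting of the diagonal and the pairs that miss $U_i$. The complement of $C_1\cup C_2$ is $U_1\times U_2$, and there $\Phi_1=\phi_1(x)$ and $\Phi_2=\phi_2(x')$. Consequently $(\sigma\xi)^2$ is the image of the product of the generators under

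$$H_c^{2j}(U_1\times U_2)\longrightarrow H_c^{2j}(X^{(2)}\setminus X)=H^{2j}(X^{(2)},X).$$

This image is nonzero, because $X^{(2)}\setminus X$ is a $2j$-manifold without boundary. □

The next lemma is a parametrized theorem of Borsuk–Ulam type; compare [5] and [16], where a symmetric square is also used. Its binomial computation goes back to Hopf [11]. Frick and Harrison [8] use that computation to find double points in families of maps parametrized by a whole sphere. In our situation only a closed hemisphere $S^q_+$ is available, and we compensate by squaring.

**Lemma 3.2** *Let $(\tilde Y,\tilde Y_0)$ be a compact metric pair with an involution and an equivariant map $\tilde Y\to S^{m-1}$, where the sphere has the antipodal action. Let $(Y,Y_0)$ be the quotient pair. Suppose that $\Delta:\tilde Y\times S^q\to\mathbb R^m$ is continuous and odd in each variable. Let $\Sigma\subset Y\times S^q_+$ be its zero set over the hemisphere, and let $\Sigma_0$ be the part of $\Sigma$ over $Y_0$. If $\zeta\in H^j(Y,Y_0)$ pulls back to zero in $H^j(\Sigma,\Sigma_0)$, then $\zeta^2=0$.*

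**Proof.** Put $Z=Y\times S^q$ and $Z_0=(Y_0\times S^q)\cup\Sigma$. By excision and the exact sequence of a triple, the pullback of $\zeta$ to $(Z,Y_0\times S^q)$ comes from a class $\theta\in H^j(Z,Z_0)$.

We use Steenrod's external square of $\theta$ [10, Section 4.L]. It is a class of degree $2j$ on $(S^q\times Z\times Z)/\mathbb Z_2$, where the involution is antipodal on $S^q$ and exchanges the other two factors. It is relative to the image of $S^q\times(Z_0\times Z\cup Z\times Z_0)$, and its restriction to each fiber is $\theta\times\theta$. For $j=0$ it is simply a product of locally constant functions. Pull this class back by the map

$$Y\times\mathbb RP^q\ni(\omega,\pm e)\longmapsto[\,e,\ (\omega,e),\ (\omega,-e)\,].$$

Let $\bar\Sigma$ be the image of $\Sigma$ in $Y\times\mathbb RP^q$. If $(\omega,\pm e)\in\bar\Sigma$, then at least one of $(\omega,e)$ and $(\omega,-e)$ lies in $\Sigma$. We thus obtain a class relative to $(Y_0\times\mathbb RP^q)\cup\bar\Sigma$. Denote by $\kappa$ its image in

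$$H^*(Y\times\mathbb RP^q,\ Y_0\times\mathbb RP^q)=H^*(Y,Y_0)\otimes\mathbb Z_2[\beta]/(\beta^{q+1}).$$

Restricting to a point of $\mathbb RP^q$ shows that $\kappa=\zeta^2+\beta\kappa'$ for some $\kappa'$.

Let $\alpha\in H^1(Y)$ be the class of the double cover $\tilde Y\to Y$. It is pulled back from $\mathbb RP^{m-1}$, so $\alpha^m=0$. The map $\Delta$ is a section of $m$ copies of the line bundle with class $\alpha+\beta$, and the zero set of this section is exactly $\bar\Sigma$. Hence the Euler class $(\alpha+\beta)^m$ vanishes on every compact set disjoint from $\bar\Sigma$.

By continuity, $\kappa$ comes from a class relative to the union of $Y_0\times\mathbb RP^q$ and a closed neighborhood of $\bar\Sigma$. It follows that $\kappa(\alpha+\beta)^m=0$. Since $q\ge m$ is a power of two,

$$0=\kappa(\alpha+\beta)^q=\kappa(\alpha^q+\beta^q)=\kappa\beta^q=\zeta^2\beta^q.$$

Therefore $\zeta^2=0$. □

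## 4 Existence of convergent Newton sequences

Assume the hypotheses of Theorem 2.1. Call a point *good* if finitely many steps $S_v$ take it to some $(x,0)$ whose frozen orbit converges to a root. Call it *bad* otherwise. The good points form an open set, and each $S_v$ maps bad points to bad points. Put

$$K=\{x:(x,0)\text{ is bad}\}.$$

Then $K$ is closed, contains no fixed point of $\nu$, and contains $a(z)$ for every bad $z$. In particular $\nu(K)\subset K$. We must prove that $K$ is empty.

We first pass to a polyhedron, as in asymptotic fixed point theory [3]. Say that a set *absorbs* $C$ if it contains $\nu^i(C)$ for all large $i$.

**Lemma 4.1** *If $K\ne\emptyset$, there is a nonempty compact polyhedron $X\subset\operatorname{int}K$ that satisfies $\nu(X)\subset X$ and absorbs every compact subset of $K$.*

**Proof.** Let $U$ be an open ball entered by every frozen orbit. By compactness, there is $l$ such that each point of $\bar U$ is mapped into $U$ by one of $\nu,\dots,\nu^l$. The compact set $D=\bigcup_{i=0}^l\nu^i(\bar U)$ satisfies $\nu(D)\subset D$ and absorbs every compact set. Hence $\Omega=\nu^3(K\cap D)$ is nonempty and compact, satisfies $\nu(\Omega)\subset\Omega$, and absorbs the compact subsets of $K$.

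For $x\in K$, the map in (T1) takes values in $K$. Also $\nu^3(x)\ne\nu^2(x)$, since $K$ contains no fixed point. By (T1), the range of this map contains a neighborhood of $\nu^3(x)$. Thus $\Omega\subset\operatorname{int}K$.

Take a compact neighborhood $C\subset K$ of $\Omega$, and $J\ge1$ with $\nu^J(C)\subset\Omega$. All polyhedra below are finite unions of dyadic cubes. Choose a polyhedral neighborhood $X_0\subset C$ of $\Omega$ so small that $\nu^i(X_0)\subset\operatorname{int}K$ for $0\le i\le J$. Set $X_J=X_0$. For $i=J-1,\dots,1$, choose a polyhedral neighborhood $X_i\subset\operatorname{int}K$ of $\nu^i(X_0)$ with $\nu(X_i)\subset\operatorname{int}X_{i+1}$. This is possible because $\nu^{i+1}(X_0)\subset\operatorname{int}X_{i+1}$. The union of the $X_i$ has the required properties. □

**Proof of Theorem 2.1.** Suppose that $K\neq\emptyset$, and take $X$ from Lemma 4.1. Put

$$\tilde Y=\{(c,r,w):\ r\ge0,\ w\in S^{m-1},\ c\pm rw\in X\},\qquad \tilde Y_0=\tilde Y\cap\{r=0\}.$$

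Let $(Y,Y_0)$ be the quotient by the involution $w\mapsto-w$. The map

$$\pi:(Y,Y_0)\to(X^{(2)},X),\qquad \pi(c,r,\pm w)=\{c+rw,\ c-rw\},$$

is a relative homeomorphism, so $\pi^*$ is an isomorphism.

Write points of $S^q$ as $(s,v)\in\mathbb R\times\mathbb R^q$, with $S^q_+=\{s\ge0\}$. On the manifold $\mathbb R^m\times\mathbb R\times S^{m-1}\times S^q$ define

$$\Delta(c,r,w;s,v)=s\,\nu[c,r,w]+\tau[c,r,w]v.$$

This map is even in $r$, odd in $w$, and odd in $(s,v)$. If $\Delta=0$ and $s>0$, multiplication by $2r/s$ gives

$$S_{v/s}(c+rw,0)=S_{v/s}(c-rw,0).\tag{5}$$

Let $\tilde\Sigma$ be the zero set of $\Delta$ in $\tilde Y\times S^q_+$. Let $(\Sigma,\Sigma_0)$ be the quotient pair, as in Lemma 3.2, and let $p:(\Sigma,\Sigma_0)\to(Y,Y_0)$ be the projection.

We first move $\tilde\Sigma$ off the equator $s=0$, where the two Newton planes need not meet at a finite point. On the equator, $\Delta=\Theta$. By (T2), the map $(\Delta,s)$ is a submersion near each of its zeros. Near each point of $\tilde\Sigma\cap\{s=0\}$ there is therefore a vector field along which $\Delta$ is constant and $s$ has derivative $1$. Summing finitely many such fields with nonnegative cutoffs, we get a smooth compactly supported field $V$ with

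$$V\Delta=0,\qquad Vs\ge0,\qquad Vs>0\ \text{ on }\tilde\Sigma\cap\{s=0\}.$$

Average $V$ over the group generated by $r\mapsto-r$ and $w\mapsto-w$. These three properties persist. The flow of $V$ now preserves $\{r=0\}$ and commutes with $w\mapsto-w$.

Follow the flow from $\tilde\Sigma$ for a short positive time. The points $c\pm rw$ remain in $\operatorname{int}K$, the equation $\Delta=0$ is preserved, and at the end $s>0$. This deforms $\pi p$, through maps of pairs $(\Sigma,\Sigma_0)\to(K^{(2)},K)$, into a map $\omega\mapsto\{x(\omega),x'(\omega)\}$. By (5), the final value $\bar v(\omega)$ of $v/s$ is a continuous function on $\Sigma$ satisfying

$$S_{\bar v(\omega)}(x(\omega),0)=S_{\bar v(\omega)}(x'(\omega),0).\tag{6}$$

Next put $\gamma(x,v)=a(S_v(x,0))$. Then $\gamma(x,0)=\nu^2(x)$, and $\gamma$ maps $K\times\mathbb R^q$ into $K$. Apply $\nu^2$ to both points of each pair in the preceding homotopy, and continue with

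$$\omega\longmapsto\{\gamma(x(\omega),t\bar v(\omega)),\ \gamma(x'(\omega),t\bar v(\omega))\},\qquad 0\le t\le1.$$

This is again a homotopy of maps of pairs, and by (6) it ends in the diagonal. All points that occur lie in a compact subset of $K$, which some iterate $\nu^J$ maps into $X$. Write $\mu=\nu^{J+2}|_X$, and let $\mu^{(2)}$ be the induced map on unordered pairs. We have shown that

$$\mu^{(2)}\pi p:(\Sigma,\Sigma_0)\to(X^{(2)},X)$$

is homotopic to a map into the diagonal. It therefore induces zero in cohomology.

Let $\xi\in H^j(X)$ and $\zeta=\pi^*\sigma(\mu^*\xi)$. By naturality of $\sigma$, we have $p^*\zeta=0$. Lemma 3.2 gives $\zeta^2=0$, and hence $(\sigma\mu^*\xi)^2=0$. By Lemma 3.1, $\mu^*$ vanishes on the reduced cohomology of $X$.

Thus $\nu^*$ is nilpotent on reduced cohomology, and the mod 2 Lefschetz number of $\nu:X\to X$ equals $1$. By the Lefschetz fixed point theorem, $\nu$ has a fixed point in $X\subset K$. This is a contradiction. □

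**Proof of Theorem 1.1(a) and (b).** Let $f\in\mathcal G$. Choose orthonormal coordinates with $x\in(\ker A)^\perp$ and $u\in\ker A$. By (1), $\|\nabla_xf^{-1}\|\le M/(1-M\delta)$ everywhere. Also, $f(x,u)=y$ has a unique solution $\bar x(u)$ for each $u$, and $\bar x$ is Lipschitz. With $g=f(\cdot,0)$ we have

$$\nu(x)=\nabla g(x)^{-1}\big(y-g(x)+\nabla g(x)x\big).\tag{7}$$

By (3), $\|\nu(x)\|\le\|x\|/2$ outside some ball. The frozen iteration is therefore dissipative.

Suppose that $f\in\mathcal G_y$. For $z=(x,u)$ and $S_v(z)=(x^+,v)$, equation (2) gives

$$\nabla_xf(z)(x^+-\bar x(v))=f(\bar x(v),v)-f(z)-\nabla f(z)\big((\bar x(v),v)-z\big).$$

Hence, for $z$ and $v$ in any given bounded sets,

$$\|x^+-\bar x(v)\|\le C\big(\|x-\bar x(u)\|+\|v-u\|\big)^2.\tag{8}$$

Let $z^*=(\bar x(u^*),u^*)$ be any solution. Take a convergent Newton sequence from $z_0$. By (2), its limit is a solution $(\bar x(u^\infty),u^\infty)$. Choose $C$ valid on a neighborhood of the graph of $\bar x$ over the segment $[u^\infty,u^*]$, and a small $\varepsilon$ with $4C\varepsilon\le1$.

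Interrupt the sequence once $\|x-\bar x(u)\|\le\varepsilon$ and $\|u-u^\infty\|\le\varepsilon$. Move the control to $u^\infty$ and then along the segment to $u^*$, in increments of length at most $\varepsilon$. By (8), the inequality $\|x-\bar x(u)\|\le\varepsilon$ persists. Finally keep the control equal to $u^*$. Then (8) gives Q-quadratic convergence to $z^*$.

To prove openness, consider $f+h\in\mathcal G$ with

$$\|h(z)\|+(1+\|z\|)\|\nabla h(z)\|<\eta\quad\text{for all }z.\tag{9}$$

Such maps form a Whitney $C^1$ neighborhood of $f$. There are $R,\varepsilon>0$ for which the following two statements hold whenever $\eta$ is small.

First, by (7), every frozen orbit of $f+h$ enters $B_R(0)$. Second, these orbits converge from all points of $B_{2\varepsilon}(\bar x(0))$. Indeed, the root of the perturbed square system lies within $O(\eta)$ of $\bar x(0)$, and its Jacobian has small oscillation on $B_{4\varepsilon}(\bar x(0))$. Each frozen step therefore at least halves the distance to that root.

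Apply the preceding argument with $u^*=0$, and use compactness. We can cover $B_R(0)\times\{0\}$ by finitely many compact sets, each of which is sent into $B_\varepsilon(\bar x(0))\times\{0\}$ by one finite list of controls for $f$. For small $\eta$, the same lists for $f+h$ send these sets into $B_{2\varepsilon}(\bar x(0))\times\{0\}$. Hence $f+h\in\mathcal G_y$, which proves (a).

Now let $k\ge q$, and let $f\in\mathcal G$ be arbitrary. Given a Whitney $C^\infty$ neighborhood of $f$, take a locally finite sum of bump functions with sufficiently small positive coefficients. This gives a smooth $\chi>0$ such that $f+\chi P$ belongs to that neighborhood and to $\mathcal G$, with the same $A$, for all $P$ in the unit ball of $\mathcal P$. By Lemma 2.1 and Theorem 2.1, almost all of these maps lie in $\mathcal G_y$. This proves density.

The same argument applies to $\chi=e^{-\|z\|^2}$ and $P$ in a small open ball independent of $y$. Small changes of $P$ and $y$ are perturbations of the form (9). The set of pairs $(P,y)$ with $f+\chi P\in\mathcal G_y$ is therefore open. It has full measure in $P$ for each $y$, so Fubini's theorem completes the proof of (b). □

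## 5 Trapped Newton sequences

When $k<m$, two Newton planes can be skew, and a Newton sequence can be forced to alternate between their neighborhoods.

**Proof of Theorem 1.1(c).** Since $k\le m-1$, there is a linear isometry $J$ of $\mathbb R^k$ into the orthogonal complement of $e_1$ in $\mathbb R^m$. Put

$$b(u)=e_1+\tfrac14Ju,\qquad \rho(u)=\|b(u)\|.$$

Then $\rho(u)\ge\max\{1,\|u\|/4\}$ and $\|\nabla\rho\|\le1/4$. Choose a smooth radial map $\psi:\mathbb R^m\to\mathbb R^m$ with $\|\nabla\psi\|\le1$, such that $\psi(x)=x$ for $\|x\|\le1/4$ and $\psi(x)=0$ for $\|x\|\ge3/4$. Define

$$f_0(x,u)=y+x-\frac{\rho(u)}2\left[\psi\Big(\frac{x-b(u)}{\rho(u)}\Big)+\psi\Big(\frac{x+b(u)}{\rho(u)}\Big)\right].$$

The two terms in brackets have disjoint supports. Differentiation gives $\|\nabla_xf_0-I\|\le1/2$ and $\|\nabla_uf_0\|\le3/8$. Thus (1) holds with $A(x,u)=x$, $M=1$ and $\delta\le7/8$.

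If $e_1$ is replaced by $te_1$, then $f_0-y$ becomes positively homogeneous of degree one in $(x,u,t)$, with bounded derivative in $t$. By Euler's identity, $f_0(z)-\nabla f_0(z)z$ is bounded. Hence $f_0\in\mathcal G$.

The open sets

$$W_\pm=\{(x,u):\ \|x\mp b(u)\|<\rho(u)/4\}$$

have disjoint closures, and $f_0=y+\frac12(x\pm b(u))$ on $W_\pm$. Let $f=f_0+h$, where $h$ satisfies (9) with $\eta=1/100$. If $z\in W_\pm$, every Newton step $z'=(x',u')$ from $z$ satisfies

$$\tfrac12\big(x'\pm b(u')\big)=-h(z)-\nabla h(z)(z'-z).$$

Put $d=\|x'\pm b(u')\|$. Since $\|z'\|\le d+5\rho(u')$, we obtain

$$d\le2\eta(1+\|z'\|)\le2\eta\big(d+6\rho(u')\big).$$

Therefore $d<\rho(u')/4$, which means that $z'\in W_\mp$. Every Newton sequence starting in $W_+\cup W_-$ alternates between these two sets, and so cannot converge. □

Like the local result of [6], Theorem 1.1 asserts that a convergent sequence exists. It gives no rule for finding the controls and no bound on their number or size.

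Two questions remain. We do not know whether condition (3) can be omitted from part (b) for $m\ge2$. We also do not know whether the power of two is a feature of the Newton method or only of the proof, which uses it solely in Lemma 3.2. The first undecided case is that of three equations in six unknowns.

## REFERENCES

[1] F. J. Aragón Artacho, A. L. Dontchev, M. Gaydu, M. H. Geoffroy, V. M. Veliov. Metric regularity of Newton's iteration. *SIAM J. Control Optim.* **49** (2011) 339–362.

[2] J. Bolte, A. Daniilidis, A. Lewis. Tame functions are semismooth. *Math. Program.* **117** (2009) 5–19.

[3] F. E. Browder. Asymptotic fixed point theorems. *Math. Ann.* **185** (1970) 38–60.

[4] R. Cibulka, A. L. Dontchev, J. Preininger, T. Roubal, V. Veliov. Kantorovich-type theorems for generalized equations. *J. Convex Anal.* **25** (2018) 459–486.

[5] A. Dold. Parametrized Borsuk–Ulam theorems. *Comment. Math. Helv.* **63** (1988) 275–285.

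[6] A. L. Dontchev. The Graves theorem revisited II: Robust convergence of the Newton method. *Pliska Stud. Math. Bulgar.* **12** (1998) 31–38.

[7] A. L. Dontchev, R. T. Rockafellar. Newton's method for generalized equations: a sequential implicit function theorem. *Math. Program.* **123** (2010) 139–159.

[8] F. Frick, M. Harrison. Spaces of embeddings: nonsingular bilinear maps, chirality, and their generalizations. arXiv:2010.11996.

[9] L. M. Graves. Some mapping theorems. *Duke Math. J.* **17** (1950) 111–114.

[10] A. Hatcher. Algebraic Topology. Cambridge University Press, Cambridge, 2002.

[11] H. Hopf. Ein topologischer Beitrag zur reellen Algebra. *Comment. Math. Helv.* **13** (1941) 219–239.

[12] M. Nakaoka. Cohomology theory of a complex with a transformation of prime period and its applications. *J. Inst. Polytech. Osaka City Univ. Ser. A* **7** (1956) 51–102.

[13] Yu. Nesterov. Modified Gauss–Newton scheme with worst case guarantees for global performance. *Optim. Methods Softw.* **22** (2007) 469–483.

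[14] J. M. Ortega, W. C. Rheinboldt. Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York, 1970.

[15] B. Polyak, A. Tremba. New versions of Newton method: step-size choice, convergence domain and under-determined equations. arXiv:1703.07810.

[16] T. Schick, R. S. Simon, S. Spież, H. Toruńczyk. A parametrized version of the Borsuk–Ulam theorem. arXiv:0709.1774.

[17] S. Smale. A convergent process of price adjustment and global Newton methods. *J. Math. Econom.* **3** (1976) 107–120.

[18] E. H. Spanier. Algebraic Topology. McGraw-Hill, New York, 1966.

[19] R. Thom. Quelques propriétés globales des variétés différentiables. *Comment. Math. Helv.* **28** (1954) 17–86.
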